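# Penalized least squares approximation without a model: the exact threshold for variable selection in a finite time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volatility or an intensity is observed indirectly, at frequency $n$, on a fixed time interval. It is driven by $s$ out of $p$ correlated Itô covariates, in a way that may be nonlinear, path dependent and mixed with unobserved factors. We show that the boundary of variable selection is $\log(p/s)=\sqrt n\,\mathcal C$, where $\mathcal C$ is an explicit random functional of the path and $s$ may be as large as $\sqrt n/\log n$. Below the boundary, a penalized least squares approximation succeeds without knowing the model. Above it, every selector fails, even one that knows the model. For standardized uncorrelated covariates, a coordinatewise version runs in linear time and asymptotically needs at most four times the optimal sample size.

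## 1 Introduction

The least squares approximation (LSA; Wang and Leng 2007 [17]) turns an initial estimator $\tilde\theta$ into a sparse one. It replaces the loss by a quadratic form centered at $\tilde\theta$ and adds a penalty of LASSO type. Suzuki and Yoshida [15] studied the objective function

$$\hat G[(\theta-\tilde\theta)^{\otimes2}]+\sum_j\kappa^j|\theta_j|^q,\qquad 0<q\le1,$$

and proved oracle properties in a form that covers non-ergodic statistics. Their non-ergodic example, based on [16], is the regression $dY_t=b_tdt+\sigma(X_t,\theta)dW_t$ observed at $n$ times in a fixed interval. There the form of $\sigma$ is known, the dimension is fixed, and all sources of volatility are observed.

The question behind this example is which of many observed processes drive the volatility, and when a single path suffices to find them. We treat it without these three restrictions. Let the log-volatility $V$ be an Itô process, let $c_t$ be the spot covariance of a $p$-dimensional Itô process $X$, and regress $V$ locally on $X$:

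$$dV_t=\xi_t'\,dX_t+\eta_t\,dB^\perp_t+\text{drift}.$$

The active set $S$, of size $s$, carries the random coefficient $\xi$. The process $\eta$ measures everything that is not observed. Write $\xi^A$ for the restriction of $\xi$ to the coordinates in $A\subset S$, and put

$$\mathcal I(A)=\frac1{\sqrt2}\int_0^1\Big(\sqrt{\eta_t^2+c_t[(\xi_t^A)^{\otimes2}]}-\eta_t\Big)dt,\qquad \mathcal C=\min_{\emptyset\ne A\subset S}\frac{\mathcal I(A)}{|A|}.\tag{1.1}$$

For a uniformly placed $S$, and up to factors arbitrarily close to one, we obtain the following.

- **Sufficiency.** On the event $\log(p/s)<\sqrt n\,\mathcal C$, a penalized LSA finds $S$. It uses neither $s$, nor $c$, nor a model for $V$. Leverage and feedback are allowed.
- **Necessity.** On the event $\log(p/s)>\sqrt n\,\mathcal C$, no selector finds $S$. This holds for each individual model in our class that has autonomous covariates and no leverage.
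- **Computation.** If $c_t=I_p$, a linear-time procedure finds $S$ on the event $\log(p/s)<\sqrt n\,\mathcal C/2$.

Selection is exact when $s$ is bounded. When $s\to\infty$, it holds up to a small fraction of $s$, and the minimum in (1.1) is taken over sets containing at least a small fraction of $S$. Thus ignorance of the model costs nothing, even in the constant. Since $\mathcal C$ is random, the best probability of success need not tend to zero or one.

The closest thresholds concern independent observations. For linear regression with fixed $s$, Jin, Kim and Rao [10] found a threshold of the form "minimum over subsets of information per variable", and they also considered random coefficients. Scarlett and Cevher [14] treated general known observation models, and the counting step of our lower bound follows their method. In nonparametric regression with fixed $s$, Comminges and Dalalyan [3] located the boundary at $\log p\asymp n$, up to constants.

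For processes, Fujimori and Nishiyama [5] proved consistency of the Dantzig selector for log-linear volatility with fixed $s$, assuming a compatibility factor bounded away from zero. For random walk regressors, the restricted eigenvalue bound of Mei and Shi [12] decays like $1/(s\log p)$. Kolokolov and Yu [11] and Zhu [18] select regressors for the increments of an observed process. Our $V$ is not observed, and this produces the scale $\sqrt n$. For constant coefficients, $\sqrt n\,\mathcal I(A)$ is the mutual information suggested by Duncan's formula [4] and the Kalman–Bucy filter.

Section 2 defines the selector, and Section 3 states the threshold under conditions on an initial estimator. The coordinatewise procedure appears in Section 4 and the proofs in Section 5. Sections 6 and 7 verify the conditions for point processes and diffusion type processes. Section 8 gives examples.

## 2 Definition of the penalized LSA selector

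Let $(\Omega,\mathcal F,\mathbf F,P)$ be a stochastic basis with a multi-dimensional $\mathbf F$-Wiener process $B$. For $t\in[0,1]$, consider

$$X_t=X_0+\int_0^t\mu_udu+\int_0^t\sigma_udB_u\in\mathbb R^p,\qquad V_t=V_0+\int_0^ta_udu+\int_0^tv_u'dB_u\in\mathbb R,$$

with progressively measurable coefficients. Everything may depend on $n$. A prime denotes transposition, $|\cdot|$ the Euclidean norm or the cardinality, and $\|\cdot\|$ the operator norm. We write $G[z^{\otimes2}]=z'Gz$. The vector $x^J$ is $x$ with its coordinates outside $J$ set to zero.

Put $c_t=\sigma_t\sigma_t'$, $\xi_t=c_t^{-1}\sigma_tv_t$, $g_t(\theta)=|v_t-\sigma_t'\theta|$ and $\eta_t=g_t(\xi_t)$. Then

$$g_t(\theta)^2=\eta_t^2+c_t[(\theta-\xi_t)^{\otimes2}].\tag{2.1}$$

The active set $S$ is an $\mathcal F_0$-measurable set of nonrandom size $s\ge1$ such that $\xi=\xi^S$.

Let

$$k=\lfloor n^{2/5}\rfloor,\quad m=\lfloor n^{1/5}\rfloor,\quad\Delta=k/n,\quad h=m\Delta,\quad\nu=h\sqrt{n/2}.$$

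There are $n_0=\lfloor n/k\rfloor$ *blocks* of length $\Delta$, starting at $\tau_l=l\Delta$. They are grouped into $N=\lfloor n_0/m\rfloor$ *windows* of length $h$, starting at $t_w=wh$. Fewer than $m$ blocks are left over.

We observe $X_{\tau_l}$ and have an initial estimator $\tilde V_l$ of $V_{\tau_l}$, with variance close to $1/(2k)$. An example is the logarithm of the realized volatility of block $l$. The values in window $w$ form vectors $\tilde V_w,V_w\in\mathbb R^m$ and an $m\times p$ matrix $X_w$.

Let $D$ be the $(m-1)\times m$ difference matrix. For $\gamma\ge0$, define

$$\Sigma_\gamma=\frac{DD'}{2k}+\gamma^2\Delta I_{m-1},\qquad\hat G_\gamma=\frac12D'\Sigma_\gamma^{-1}D.$$

This coefficient matrix comes from the likelihood of a Wiener process of scale $\gamma$ observed with noise, as in Gloter and Jacod [6].

Fix $K\ge1$ and $\epsilon\in(0,1)$, and set

$$L=\log(p/\sqrt n),\qquad\kappa=(1+\epsilon)L,\qquad\bar s=\lfloor K\sqrt n/L\rfloor,\qquad M=\lceil\log\log n\rceil.$$

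Let $\Theta$ consist of the functions $\theta:[0,1)\to\mathbb R^p$ that are constant on each step $[q/M,(q+1)/M)$, satisfy $\sup_t|\theta_t|\le K$, and have $|\operatorname{supp}\theta|\le\bar s$. Here $\operatorname{supp}\theta=\{j:\theta^j\not\equiv0\}$. Write $\theta_w=\theta_{t_w}$. The objective function is

$$Q_n(\theta,\gamma)=\sum_w\Big\{\hat G_{\gamma_w}\big[(\tilde V_w-X_w\theta_w)^{\otimes2}\big]+\nu\gamma_w\Big\}+\kappa|\operatorname{supp}\theta|.$$

Its last term is a penalty of extended BIC type [2]. Let $(\hat\theta,\hat\gamma)$ be a measurable minimizer over $\Theta\times[0,2K^2]^N$. We call $\hat S=\operatorname{supp}\hat\theta$ the *penalized LSA selector*.

## 3 Results for the penalized LSA selector

The first condition places us in the critical regime. It implies $L\sim\log(p/s)$.

**Assumption 1.** $L\ge K^{-1}\log n$ and $K^{-1}\sqrt n\le sL\le K\sqrt n$.

**Assumption 2.** $|v_t|\le K$, $|\xi_t|\le K$ and $c_t\ge K^{-1}I_p$. Moreover, $|c_t^{ij}|\le\bar c^{ij}$ for a nonrandom symmetric matrix $\bar c$ with $\|\bar c\|\le K$.

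Let $\mathsf P_M\xi$ be the step function obtained by averaging $\xi$ over each of the $M$ steps.

**Assumption 3.**

(i) $\int_0^1a_t^2dt+\max_{|J|\le s}\int_0^1|\mu_t^J|^2dt=o_p(\sqrt n)$.

(ii) $\sup_{|t-u|\le h}(\|\sigma_t-\sigma_u\|+|v_t-v_u|)=o_p(1/\log n)$.

(iii) $\int_0^1|\xi-\mathsf P_{M_n}\xi|^2dt\to^p0$ for every sequence $M_n\to\infty$.

The next condition is a form of asymptotic normality of the initial estimator.

**Assumption 4.** There are standard normal variables $\zeta_l$, each $\mathcal F_{\tau_{l+1}}$-measurable and independent of $\mathcal F_{\tau_l}\vee\sigma(B_{\tau_{l+1}}-B_{\tau_l})$, such that

$$\sum_l\big\{\sqrt{2k}(\tilde V_l-V_{\tau_l})-\zeta_l\big\}^2=o_p(\sqrt n).$$

For $J\subset\{1,\dots,p\}$ and $\delta\in(0,1)$, define

$$\mathcal R(J)=\frac1{\sqrt2}\int_0^1\Big(\min_{\theta=\theta^J,\ |\theta|\le K}g_t(\theta)-\eta_t\Big)dt,\qquad\mathcal C(\delta)=\min_{A\subset S,\ |A|\ge\delta s}\frac{\mathcal I(A)}{|A|}.$$

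**Theorem 1 (Oracle inequality).** Under Assumptions 1–4,

$$\sqrt n\,\mathcal R(\hat S)+\kappa|\hat S|\le\min_{A\subset S}\big\{\sqrt n\,\mathcal I(A)+\kappa|S\setminus A|\big\}+o_p(\sqrt n).$$

**Theorem 2 (Selection consistency).** Let Assumptions 1–4 hold. Suppose that $S$ is uniformly distributed over the sets of size $s$, or that $c_t$ is diagonal. Then, for every $\delta\in(0,1)$,

$$P\big[\,|\hat S\triangle S|>3K^2\delta s,\ \ \sqrt n\,\mathcal C(\delta)\ge(1+\epsilon)^2L\,\big]\to0.$$

For the converse, the covariates must not reveal the hidden factors, and the initial estimator must use up the information in the response.

**Assumption 5.**

(i) $B=(B^1,B^2)$ with $B^1$ of dimension $p$, and $\sigma=(\sigma^1,0)$. The process $X$ is measurable with respect to $\mathcal G=\mathcal F_0\vee\sigma(B^1)$. All coefficients are adapted to the filtration generated by $\mathcal F_0$ and $B$, and $V_0=O_p(1)$.

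(ii) $S$ is uniformly distributed and independent of $X$.

(iii) The response data can be written as $(\tilde V,\Upsilon)$. Given $\mathcal H=\mathcal F_0\vee\sigma(B)$, they have a density $f$ with respect to $dy\,\mathsf K(y,d\upsilon)$, where $\mathsf K$ is a nonrandom Markov kernel, and

$$\log f(\tilde V,\Upsilon)\le\sum_l\Big\{\frac12\log\frac k\pi-k(\tilde V_l-V_{\tau_l})^2\Big\}+o_p(\sqrt n).$$

A *selector* is any set-valued function of the response data and the whole path of $X$. It may be designed with full knowledge of the model.

**Theorem 3 (Impossibility).** Under Assumptions 1–5, every selector $S^\dagger$ with $|S^\dagger|\le2s$ satisfies

$$\max_{A\subset S}\big\{L|A\cap S^\dagger|-\sqrt n\,\mathcal I(A)\big\}=o_p(\sqrt n).\tag{3.1}$$

Consequently, for every selector and every $\epsilon,\delta\in(0,1)$,

$$P\big[\,|S^\dagger\triangle S|\le\epsilon\delta s/2,\ \ \sqrt n\,\mathcal C(\delta)\le(1-\epsilon)L\,\big]\to0.$$

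For constant $s$, take $\delta<1/(3K^2s)$ in Theorems 2 and 3 and let $\epsilon\downarrow0$. This gives the following.

**Corollary.** Let Assumptions 1–5 hold with $s$ constant. Suppose that $\log p/\sqrt n\to R$ and $\mathcal C\to^d\mathcal C_\infty$, where $P[\mathcal C_\infty=R]=0$. Then

$$\sup_{S^\dagger}P[S^\dagger=S]\to P[\mathcal C_\infty>R].$$

The penalized LSA selector comes arbitrarily close to this limit for small $\epsilon$.

**Remark.** The proofs of the positive results use only $p\le\sqrt n\,e^L$ and, in the non-diagonal case of Theorem 2, $s/p\to0$. They therefore apply below the critical regime as well, with any larger $L$ that satisfies Assumption 1.

## 4 Coordinatewise selector

Minimizing $Q_n$ requires a search over subsets. The P-O estimator of [15] avoids such a search by using a diagonal coefficient matrix. We iterate this device, in the manner of iterative thresholding [1] and adaptive successive decoding [9].

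In this section $M$ is a fixed integer and $\gamma_0>0$. Let $\theta_{[q]}$ be the value of $\theta$ on step $q$, and write $w\in q$ if $t_w$ lies in that step. Start from $\theta=0$ and $J=\emptyset$, and repeat the following round $M$ times.

1. Put $z_w=\tilde V_w-X_w\theta_w$. Let $\hat\gamma_w$ minimize $\hat G_\gamma[z_w^{\otimes2}]+\nu\gamma$ over a grid of mesh $1/\log n$ in $[\gamma_0,3K]$.
2. Compute
$$H_q=\nu\sum_{w\in q}\hat\gamma_w^{-1},\qquad\tilde\theta_{[q]}=\theta_{[q]}+\frac2{H_q}\sum_{w\in q}X_w'\hat G_{\hat\gamma_w}z_w.$$
3. Add to $J$ every $j$ with $T_j:=\frac12\sum_qH_q(\tilde\theta^j_{[q]})^2>\kappa$. Then replace $\theta$ by $\tilde\theta^J$.

Let $\check S$ be the final set. Since $\Sigma_\gamma$ is tridiagonal, a round takes $O(pn^{3/5})$ arithmetic operations.

**Theorem 4.** Let Assumptions 1–4 hold with $c_t=I_p$. Let $\delta\in(0,1)$ and $\gamma_0=\epsilon\delta/(4K)$. Then

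$$\lim_{M\to\infty}\limsup_{n\to\infty}P\big[\,|\check S\triangle S|>2\delta s,\ \ \sqrt n\,\mathcal C(\delta)\ge(2+\epsilon)\kappa\,\big]=0.$$

A factor two in $\sqrt n$ is a factor four in the sample size. We do not claim that this loss is unavoidable for fast procedures.

## 5 Proofs

We use $\nu\asymp n^{1/10}$, $N\asymp n^{2/5}$, $N\nu\le\sqrt n$, $\bar s=O(\sqrt n/\log n)$ and $\bar s\log p=O(\sqrt n)$. The symbol $\sup_\gamma$ refers to an arbitrary fixed compact subinterval of $(0,\infty)$.

A family is called *small* if it is indexed by an $\mathcal F_0$-measurable set whose cardinality has a nonrandom bound $e^{o(\sqrt n)}$. Union bounds are taken conditionally on $\mathcal F_0$.

### Preliminary lemmas

Write $\|z\|_\gamma^2=\hat G_\gamma[z^{\otimes2}]$. The matrix $D'D$ has orthonormal eigenvectors $o_0,\dots,o_{m-1}$ with eigenvalues $2k\Delta\omega_i^2$, where

$$\omega_i=\frac m\nu\sin\frac{\pi i}{2m}\ge\frac i\nu.$$

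For $z\in\mathbb R^m$, put $\check z_i=\sqrt{2k}\,o_i'z$ and $\hat z_i=\omega_i\check z_i$. Then $\hat z_0=0$, and $(\hat z_i)_{i\ge1}$ is an orthogonal transform of $Dz/\sqrt\Delta$. We have $\|z\|_\gamma^2=\frac12\sum_i\hat z_i^2/(\omega_i^2+\gamma^2)$, and hence

$$\Phi_\gamma(z,e):=\|z+e\|_\gamma^2-k|e|^2=\frac12\sum_i\frac{\hat z_i^2+2\omega_i\hat z_i\check e_i-\gamma^2\check e_i^2}{\omega_i^2+\gamma^2}.\tag{5.1}$$

Let $\ell_i=\nu/(\nu+i)$. The coefficients of the $i$th term, and their first two derivatives in $\gamma$, are $O(\ell_i)$ locally uniformly in $\gamma>0$. Also $\sum_i\ell_i=O(\nu\log n)$ and $\sum_i\ell_i^2=O(\nu)$.

**Lemma 1.** Let $d(\gamma)=\frac12\log\det(\Sigma_\gamma\Sigma_0^{-1})$. Locally uniformly in $\gamma>0$,

$$\sum_i\frac1{\omega_i^2+\gamma^2}\sim\frac\nu\gamma,\qquad\sum_i\frac1{(\omega_i^2+\gamma^2)^2}\sim\frac\nu{2\gamma^3},\qquad d(\gamma)\sim\nu\gamma.$$

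If $DZ\sim N(0,y^2\Delta I_{m-1})$ and $\bar\gamma=(\gamma^2+y^2)^{1/2}$, then

$$E\exp\big(-\|z+Z\|_\gamma^2-\nu\gamma\big)=\exp\big(-\|z\|_{\bar\gamma}^2-\nu\bar\gamma+o(\nu)\big),\tag{5.2}$$

uniformly in $z\in\mathbb R^m$ and locally uniformly in $(\gamma,y)$.

*Proof.* We have $d(\gamma)=\frac12\sum_{i\ge1}\log(1+\gamma^2/\omega_i^2)$ and $x\le\omega_{\lceil\nu x\rceil}\to\pi x/2$. Dominated convergence gives the three limits, and monotonicity in $\gamma$ makes them locally uniform. By the convolution formula for Gaussian densities, (5.2) is an exact identity when $d(\gamma),d(\bar\gamma)$ replace $\nu\gamma,\nu\bar\gamma$. ∎

Define

$$F_w(\theta,\gamma)=\Phi_\gamma(V_w-X_w\theta_w,\tilde V_w-V_w)+\nu\gamma,\qquad F(\theta)=\sum_w\min_{0\le\gamma\le2K^2}F_w(\theta,\gamma).$$

Then $\hat\theta$ minimizes $F(\theta)+\kappa|\operatorname{supp}\theta|$. Since $\hat G_\gamma$ decreases in $\gamma$, rounding each $\gamma_w$ up to a positive multiple of $\rho$ increases $\sum_wF_w$ by at most $\rho\sqrt n$. The rounded sequences form a small family.

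Let $\theta^\circ$ be obtained by rounding the coordinates of $\theta$ toward zero to multiples of $\bar s^{-1/2}(\log n)^{-2}$. Thus $\sup_t|\theta_t-\theta_t^\circ|\le(\log n)^{-2}$. Let $\Theta^\circ\subset\Theta$ be the set of rounded functions, and $\Theta^\circ(J)$ those supported in $J$. For $|J|\le\bar s$, a volume estimate gives

$$\log|\Theta^\circ(J)|=O(\bar sM\log\log n)=o(\sqrt n).\tag{5.3}$$

Finally, put

$$u_w(\theta)=v_{t_w}-\sigma_{t_w}'\theta_w,\qquad Z_w(u)=\big(u'(B_{\tau_l}-B_{t_w})\big)_{l\in w},\qquad e_w=(\zeta_l/\sqrt{2k})_{l\in w}.$$

By Assumption 4, given $\mathcal F_{t_w}$, the block increments of $B$ and the variables $\zeta_l$ in window $w$ are independent and Gaussian.

The next lemma freezes the coefficients. It holds uniformly over all of $\Theta$.

**Lemma 2.**

$$\sup_{\theta\in\Theta}\sum_w\sup_\gamma\big|F_w(\theta,\gamma)-\nu\gamma-\Phi_\gamma\big(Z_w(u_w(\theta^\circ)),e_w\big)\big|=o_p(\sqrt n).$$

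*Proof.* Let $\Xi_t$ be a progressively measurable matrix with $\|\Xi_t\|\le1$. For $\psi\in\Theta$, let $U_w^\psi$ collect the values of $\int_{t_w}^\cdot\psi_w'\Xi_tdB_t$ at the block times of window $w$. We first show that

$$\sup_\psi\sum_{w,i}\ell_i(\hat U^\psi_{w,i})^2=O_p(\sqrt n\log n),\qquad\sup_\psi\sum_{w,i}\ell_i^2(\hat U^\psi_{w,i})^2=O_p(\sqrt n).\tag{5.4}$$

For fixed $\psi$, the exponential martingale inequality gives $E\exp(\alpha'\hat U^\psi)\le e^{|\alpha|^2/2}$ for every nonrandom $\alpha$. Integrating over a Gaussian $\alpha$, as in [8], yields for $r=1,2$

$$E\exp\Big(\frac14\sum_{w,i}\ell_i^r(\hat U_{w,i}^\psi)^2\Big)\le\prod_{w,i}(1-\ell_i^r/2)^{-1/2}\le\exp\Big(\frac N2\sum_i\ell_i^r\Big).$$

The square roots of the sums are seminorms in $\psi$. It is therefore enough to use, for each support, a $K/2$-net for the norm $\sup_t|\psi_t|$. These nets have at most $(p+1)^{\bar s}5^{M\bar s}=e^{O(\sqrt n)}$ points in total. This proves (5.4).

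Up to a constant vector, $V_w-X_w\theta_w=Z_w(u_w(\theta^\circ))+R_w+A_w$. Here $A_w$ is the drift part, and $R_w$ is the stochastic integral of

$$(v_t-v_{t_w})-(\sigma_t-\sigma_{t_w})'\theta_w-\sigma_{t_w}'(\theta_w-\theta_w^\circ).$$

By Assumption 3(ii), with probability tending to one, each of these three terms is a nonrandom $o(1/\log n)$ multiple of an integrand covered by (5.4), with $\Xi$ not depending on $\theta$. (Set $\Xi_t=0$ whenever its norm would exceed one.) Hence $\sum\ell_i\hat R_{w,i}^2=o_p(\sqrt n/\log n)$, uniformly in $\theta$.

Let $r_w=\tilde V_w-V_w-e_w$. Assumptions 3(i) and 4 give $\sum(\hat A_{w,i}^2+\check r_{w,i}^2)=o_p(\sqrt n)$ uniformly. Put $y_{w,i}=|\hat Z_{w,i}|+|\check e_{w,i}|$, where $Z_w=Z_w(u_w(\theta^\circ))$. By (5.4) and Markov's inequality, uniformly in $\theta$,

$$\sum\ell_iy_{w,i}^2=O_p(\sqrt n\log n),\qquad\sum\ell_i^2y_{w,i}^2=O_p(\sqrt n).$$

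By (5.1), the sum in the lemma is at most a constant times

$$\sum_{w,i}\Big\{\ell_iy_{w,i}\big(|\hat R_{w,i}|+|\hat A_{w,i}|+|\check r_{w,i}|\big)+\ell_i\hat R_{w,i}^2+\hat A_{w,i}^2+\check r_{w,i}^2\Big\}.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3.** Let $\mathcal U$ be a small family of sequences $(u_w)$ of $\mathcal F_{t_w}$-measurable unit vectors. For every constant $x_0$,

$$\max_{u\in\mathcal U}\sum_w\sup_{|x|\le x_0}\sup_\gamma\Big|\Phi_\gamma(xZ_w(u_w),e_w)-\frac\nu2\Big(\frac{x^2}\gamma-\gamma\Big)\Big|=o_p(\sqrt n).$$

The same holds after differentiating the expression inside the absolute value in $\gamma$.

*Proof.* For fixed $u$, the summands $E_w$ are independent and identically distributed. For fixed $(x,\gamma)$, (5.1) is a quadratic form in standard normal variables, with operator norm $O(1)$ and squared Hilbert–Schmidt norm $O(\nu)$. Its centered log-Laplace transform at $\pm\lambda$ is therefore at most $C\lambda^2\nu$ for small $\lambda$. By Lemma 1, its mean is $\frac\nu2(x^2/\gamma-\gamma)+o(\nu)$.

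Use a grid of mesh $1/n$ for $(x,\gamma)$. It has $O(n^2)$ points, and the discretization error is at most $Cn^{-1}$ times $\nu$ plus a chi-square variable with $2m-1$ degrees of freedom. Since $\log n=o(\nu)$, we get $\log Ee^{\lambda E_w}\le C\lambda^2\nu+o(\nu)$. Thus

$$P\Big[\sum_wE_w>\rho\sqrt n\Big]\le\exp\big\{(-\lambda\rho+C\lambda^2+o(1))\sqrt n\big\}.$$

Choose $\lambda$ small and sum over $\mathcal U$. For the derivative, the same argument applies, using also the second limit in Lemma 1. ∎

Put $\Gamma(\theta)=\sqrt{n/2}\int_0^1g_t(\theta_t)dt$. By Assumption 3(ii), $\nu\sum_wg_{t_w}(\theta_w)=\Gamma(\theta)+o_p(\sqrt n)$ uniformly on $\Theta$. We pass between other sums over windows and integrals in the same way.

Let $\mathcal N\subset\Theta^\circ$ be small. Lemmas 2 and 3 give, uniformly over $\theta$ with $\theta^\circ\in\mathcal N$,

$$\sum_w\sup_\gamma\Big|F_w(\theta,\gamma)-\frac\nu2\Big(\gamma+\frac{g_{t_w}(\theta_w)^2}\gamma\Big)\Big|=o_p(\sqrt n).\tag{5.5}$$

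Since $g_t(\theta_t)\le2K^2$, minimizing over $\gamma\in[\rho,2K^2]$ and letting $\rho\downarrow0$ gives

$$F(\theta)=\Gamma(\theta)+o_p(\sqrt n)\tag{5.6}$$

with the same uniformity.

Let $\theta_*=(\mathsf P_M\xi)^\circ\in\Theta^\circ(S)$. By Assumption 3(iii), $\|\theta_*-\xi\|_{L^2}\to^p0$. Hence, uniformly in $A\subset S$,

$$\Gamma(\theta_*^{S\setminus A})=\Gamma(\xi)+\sqrt n\,\mathcal I(A)+o_p(\sqrt n).\tag{5.7}$$

We also need an elementary inequality. For $\theta,\phi\in\mathbb R^p$, let $u$ be a unit vector with $v_t-\sigma_t'\phi=g_t(\phi)u$. Then

$$g_t(\theta)\ge|u'(v_t-\sigma_t'\theta)|\ge g_t(\phi)-|(\theta-\phi)'c_t(\xi_t-\phi)|^{1/2}.\tag{5.8}$$

This is trivial if the right side is not positive. Otherwise it follows from the identity $u'(v_t-\sigma_t'\theta)=g_t(\phi)-(\theta-\phi)'c_t(\xi_t-\phi)/g_t(\phi)$.

### Proof of Theorem 1

The set $\Theta^\circ$ is not small, so (5.6) does not apply to $\hat\theta$ directly. We split each candidate into a part from a small family and a part nearly orthogonal to the remaining signal.

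**Lemma 4.** For each $\rho>0$ there is a small family $\mathcal N\subset\Theta^\circ$ with the following property. With probability tending to one, every $\theta\in\Theta^\circ$ has a restriction $\phi=\theta^J\in\mathcal N$ such that

$$\int_0^1|(\theta_t-\phi_t)'c_t(\xi_t-\phi_t)|dt\le\rho.$$

*Proof.* For a function $\psi$, let $[\psi]$ be the vector of the $L^2$-norms of its coordinates. Assumption 2 gives

$$\int_0^1|\psi_t'c_t\phi_t|dt\le[\psi]'\bar c\,[\phi].\tag{5.9}$$

Fix $\lambda>0$. Set $J_0=\emptyset$ and

$$J_{i+1}=J_i\cup\big\{j:(\bar c\,[\theta_*-\theta^{J_i}])^j>\lambda/\sqrt{\bar s}\big\}.$$

Each step adds at most $4K^4\bar s/\lambda^2$ indices. Since $\|\theta\|_{L^2}\le K$, some $i\le K^2/\lambda^2$ satisfies $\|\theta^{J_{i+1}\setminus J_i}\|_{L^2}\le\lambda$. Take $\phi=\theta^{J_i}$. Separating the coordinates inside and outside $J_{i+1}$, we obtain

$$[\theta-\phi]'\bar c\,[\theta_*-\phi]\le2K^2\lambda+K\lambda.$$

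Replacing $\theta_*$ by $\xi$ costs $o_p(1)$ uniformly, so a small $\lambda$ gives the inequality.

It remains to count the possible $\phi$. There are $e^{o(\sqrt n)}$ possible values of $\theta_*$. Given $\theta_*$, $J_i$ and $\theta^{J_i}$, the set $J_{i+1}$ is determined and has size $O(\bar s)$. By (5.3), $\theta^{J_{i+1}}$ then has at most $2^{O(\bar s)}e^{o(\sqrt n)}=e^{o(\sqrt n)}$ possible values. The number of steps is bounded. ∎

Fix $\rho\in(0,1)$. Consider $\phi\in\mathcal N$, a function $\theta\in\Theta^\circ$ having $\phi$ as a restriction, and a rounded sequence $(\gamma_w)$. Let $u_w$ be a unit vector in the direction of $u_w(\phi)$. Decompose $u_w(\theta)=x_wu_w+u_w^\perp$ orthogonally, and put $\bar\gamma_w=(\gamma_w^2+|u_w^\perp|^2)^{1/2}$ and

$$\Lambda=\sum_w\Big\{\Phi_{\bar\gamma_w}(x_wZ_w(u_w),e_w)+\nu\bar\gamma_w-\Phi_{\gamma_w}(Z_w(u_w(\theta)),e_w)-\nu\gamma_w\Big\}.$$

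Given $\mathcal F_{t_w}$, the vector $Z_w(u_w^\perp)$ is independent of $(Z_w(u_w),e_w)$. Applying (5.2) window by window gives $E[e^\Lambda|\mathcal F_0]\le e^{o(\sqrt n)}$.

Let $\kappa_0=(1+\epsilon/2)L$. Then

$$\sum_{J\subset\{1,\dots,p\}}e^{-\kappa_0|J|}\le\exp(pe^{-\kappa_0})=e^{o(\sqrt n)}.\tag{5.10}$$

Sum $\exp(\Lambda-\kappa_0|\operatorname{supp}(\theta-\phi)|)$ over all triples $(\phi,\theta,\gamma)$. By (5.3), (5.10) and Markov's inequality, uniformly over the triples,

$$\Lambda\le\kappa_0|\operatorname{supp}(\theta-\phi)|+o_p(\sqrt n).$$

The directions $(u_w)$ depend only on $\phi$, so they form a small family. By Lemma 3, the first two terms of $\Lambda$ sum to at least $\nu\sum_w|x_w|-o_p(\sqrt n)$.

Now take $\theta=\hat\theta^\circ$, take $\phi$ from Lemma 4, and round $\hat\gamma$ up. Let $b=|\hat S|-|\operatorname{supp}\phi|$. Lemma 2 and (5.8) give

$$F(\hat\theta)\ge\Gamma(\phi)-\kappa_0b-C\sqrt{\rho n}-o_p(\sqrt n),\tag{5.11}$$

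where $C$ does not depend on $\rho$. On the other hand, optimality and (5.6) give $F(\hat\theta)+\kappa b\le\Gamma(\phi)+o_p(\sqrt n)$. Therefore $\epsilon Lb/2\le C\sqrt{\rho n}+o_p(\sqrt n)$.

Insert this in (5.11). Since $\operatorname{supp}\phi\subset\hat S$ and $\rho$ is arbitrary,

$$F(\hat\theta)\ge\Gamma(\xi)+\sqrt n\,\mathcal R(\hat S)-o_p(\sqrt n).$$

Comparing $\hat\theta$ with $\theta_*^{S\setminus A}$ and using (5.6) and (5.7) proves the theorem. ∎

### Proof of Theorem 2

The following lemma says that one covariate cannot replace several active ones.

**Lemma 5.** Under the conditions of Theorem 2, let $\rho>0$. With probability at least $1-\rho-o(1)$, for every $J$ with $|J|\le\bar s$ there is $A\subset S$ such that

$$|S\setminus A|\le|J|+\rho s,\qquad\mathcal I(A)\le\mathcal R(J)+\rho.$$

*Proof.* If $c_t$ is diagonal, take $A=S\setminus J$. Otherwise $S$ is uniform. Fix $\lambda\in(0,1/K)$, and call $i$ and $j$ neighbors if $\bar c^{ij}>\lambda$. Each index is its own neighbor and has at most $K^2/\lambda^2$ neighbors.

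Let $S_1$ consist of the elements of $S$ that share a neighbor with another element of $S$. Then $E|S_1|=O(s^2/p)=o(s)$. Let $S_2=\{i:\|\xi^i\|_{L^2}^2>2K^2/(\rho s)\}$, so that $|S_2|\le\rho s/2$. Define $A$ as the set of elements of $S\setminus(S_1\cup S_2)$ with no neighbor in $J$. Each $j\in J$ has at most one neighbor in $S\setminus S_1$. This gives the first inequality with probability tending to one.

No element of $A$ has a neighbor in $\bar J=J\cup(S\setminus A)$. Put $Y^j=\sum_{i\in S}\bar c^{ij}1_{\{\bar c^{ij}\le\lambda\}}$. For any function $\theta$ supported in $J$ with $|\theta_t|\le K$, (5.9) gives

$$\int_0^1|(\theta_t-\xi_t^{S\setminus A})'c_t\xi_t^A|dt\le C(\rho s)^{-1/2}|Y^{\bar J}|.\tag{5.12}$$

We have $|EY|^2\le K^2s^2/p$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement ([7], Theorem 4). Since $\sum_i(\bar c^{ij})^2\le K^2$, it follows that

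$$E(Y^j-EY^j)^4\le C(\lambda^2s/p+s^2/p^2).$$

Moreover, $|Y^{\bar J}|^2\le2|EY|^2+2|\bar J|^{1/2}\{\sum_j(Y^j-EY^j)^4\}^{1/2}$. Hence

$$E\max_{|\bar J|\le2\bar s}|Y^{\bar J}|^2\le Cs(\lambda+o(1)),$$

with $C$ independent of $\lambda$. For small $\lambda$, the right side of (5.12) is thus at most $\rho^2$ for all $J$, with probability at least $1-\rho-o(1)$. Apply (5.8) with $\phi=\xi_t^{S\setminus A}$ and with $\theta_t$ the minimizer in the definition of $\mathcal R(J)$. ∎

Theorem 1 with $A=\emptyset$ gives

$$\sqrt n\,\mathcal R(\hat S)\le\kappa(s-|\hat S|)+o_p(\sqrt n).\tag{5.13}$$

In particular, $|\hat S|\le s+o_p(s)$. We now work on the event $\sqrt n\,\mathcal C(\delta)\ge(1+\epsilon)\kappa$, outside a set of probability $\rho+o(1)$.

The set $A$ that Lemma 5 assigns to $\hat S$ satisfies $\sqrt n\,\mathcal I(A)\le\kappa|A|+C\rho\sqrt n+o_p(\sqrt n)$. For small $\rho$ this forces $|A|<\delta s$. Hence $s-|\hat S|\le(\delta+\rho)s$.

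If $\theta$ is supported in $J$, then $c_t[(\theta-\xi_t)^{\otimes2}]\ge K^{-2}c_t[(\xi_t^{S\setminus J})^{\otimes2}]$. By concavity of the square root, $\mathcal R(J)\ge K^{-2}\mathcal I(S\setminus J)$. Thus (5.13) yields

$$\sqrt n\,\mathcal I(S\setminus\hat S)\le K^2\kappa(\delta+\rho)s+o_p(\sqrt n).$$

For $\rho<\epsilon\delta$ this forces $|S\setminus\hat S|<K^2\delta s$. Finally, $|\hat S\triangle S|=2|S\setminus\hat S|+|\hat S|-s$. Let $\rho\downarrow0$. ∎

### Proof of Theorem 3

Let $\bar f$ be the conditional density of the response given $\mathcal G$. Densities written without arguments are evaluated at the data. Put

$$\mathsf N=\sum_w\Big\{\frac m2\log\frac k\pi-k|\tilde V_w-V_w|^2\Big\}.$$

Assumption 5(iii) gives $\log f\le\mathsf N+o_p(\sqrt n)$. Fix $\rho\in(0,1)$.

*Step 1: integrating out the hidden factors.* By Assumption 5(i), $v^\perp=v-\sigma'\xi$ acts only on $B^2$, and $|v^\perp|=\eta$. Let $\bar\gamma_w=(\rho^2+\eta_{t_w}^2)^{1/2}$. For $\theta\in\Theta^\circ(S)$ and nonrandom $y$, define

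$$\Lambda_\theta(y)=\sum_w\Big\{\|y_w-X_w\theta_w\|_{\bar\gamma_w}^2+\nu\bar\gamma_w-\|y_w-X_w\theta_w-Z_w(v_{t_w}^\perp)\|_\rho^2-\nu\rho\Big\}.$$

Given $\mathcal G$, the process $B^2$ is a Wiener process. Hence (5.2) gives $E[e^{\Lambda_\theta(y)}|\mathcal G]\le e^{o(\sqrt n)}$ uniformly in $y$. Consequently,

$$E\big[e^{\Lambda_\theta(\tilde V)}\bar f/f\,\big|\,\mathcal G\big]\le\int E[e^{\Lambda_\theta(y)}|\mathcal G]\,\bar f(y,\upsilon)\,dy\,\mathsf K(y,d\upsilon)\le e^{o(\sqrt n)}.$$

A union bound over $\Theta^\circ(S)$ gives $\log\bar f\le\log f-\Lambda_{\theta_*}(\tilde V)+o_p(\sqrt n)$.

To evaluate $\Lambda_{\theta_*}(\tilde V)$, subtract $k|\tilde V_w-V_w|^2$ from both squared norms. By (5.5), the first two terms then sum to at least $\Gamma(\xi)-o_p(\sqrt n)$.

For the last two terms, note that the proof of Lemma 2 is unchanged if $Z_w(v_{t_w}^\perp)$ is subtracted from the first argument of $\Phi$ on both sides. Also $u_w(\theta)-v_{t_w}^\perp=\sigma_{t_w}'(\xi_{t_w}-\theta_w)$. By Lemma 3, the subtracted amount is therefore

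$$\frac\nu2\sum_w\Big(\rho+\rho^{-1}c_{t_w}[(\xi_{t_w}-\theta_{*,w})^{\otimes2}]\Big)+o_p(\sqrt n)\le\rho\sqrt n+o_p(\sqrt n).$$

We conclude that

$$\log\bar f\le\mathsf N-\Gamma(\xi)+\rho\sqrt n+o_p(\sqrt n).\tag{5.14}$$

*Step 2: a density that uses only the covariates in $J$.* For $\theta\in\Theta^\circ(J)$ and a rounded sequence $(\gamma_w)$, generate $y$ from the following independent pieces. The first coordinate of each window and the leftover coordinates are standard Cauchy. The vector $Dy_w$ is $N(DX_w\theta_w,\Sigma_{\gamma_w})$. Then generate $\upsilon$ from $\mathsf K$. Let $q_J$ be the uniform mixture of these densities over $(\theta,\gamma)$.

The map $y_w\mapsto(y_{w,1},Dy_w)$ has Jacobian one, and $\det\Sigma_0=m(2k)^{1-m}$. Thus the Gaussian log-density in a window is

$$\frac{m-1}2\log\frac k\pi-\frac12\log m-d(\gamma_w)-\|y_w-X_w\theta_w\|_{\gamma_w}^2.$$

Since $\max_l|\tilde V_l|\le n$ with probability tending to one, the Cauchy factors contribute $O_p((N+m)\log n)=o_p(\sqrt n)$. Retain only the component $\theta_*^{S\setminus A}$ with the best $\gamma$. By Lemma 1, (5.6) and (5.7),

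$$\log q_{S\setminus A}\ge\mathsf N-\Gamma(\xi)-\sqrt n\,\mathcal I(A)-\rho\sqrt n-o_p(\sqrt n).$$

Together with (5.14), this gives, uniformly in $A\subset S$,

$$\log(\bar f/q_{S\setminus A})\le\sqrt n\,\mathcal I(A)+2\rho\sqrt n+o_p(\sqrt n).\tag{5.15}$$

*Step 3: counting.* Let $\iota:\{1,\dots,s\}\to S$ be an auxiliary uniformly random ordering. Fix $\mathsf A_1\subset\mathsf A\subset\{1,\dots,s\}$. Let $P_{\mathsf A}$ agree with $P$ on $\mathcal G\vee\sigma(\iota)$ and generate the response from $q_{S\setminus\iota(\mathsf A)}$.

Under $P_{\mathsf A}$, condition on $X$, the response, and the values of $\iota$ outside $\mathsf A$. The remaining values of $\iota$ then form a uniform sample without replacement from the unused indices. Hence, for large $n$,

$$P_{\mathsf A}[\iota(\mathsf A_1)\subset S^\dagger]\le\Big(\frac{2s}{p-s}\Big)^{|\mathsf A_1|}\le e^{-L|\mathsf A_1|}.$$

Changing the measure gives

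$$P\big[\iota(\mathsf A_1)\subset S^\dagger,\ \log(\bar f/q_{S\setminus\iota(\mathsf A)})\le L|\mathsf A_1|-\rho\sqrt n\big]\le e^{-\rho\sqrt n}.$$

There are $3^s=e^{o(\sqrt n)}$ pairs $(\mathsf A_1,\mathsf A)$. Combining with (5.15) and letting $\rho\downarrow0$ proves (3.1).

For the last assertion, we may replace $S^\dagger$ by $\emptyset$ whenever $|S^\dagger|>2s$. On the event in question, there is $A$ with $|A|\ge\delta s$ and $\sqrt n\,\mathcal I(A)\le(1-\epsilon)L|A|$. It satisfies $|A\cap S^\dagger|\ge(1-\epsilon/2)|A|$. The maximum in (3.1) is then at least $\epsilon\delta\sqrt n/(2K)$. ∎

### Proof of Theorem 4

Fix $M$. Lemma 2 and (5.5) remain valid, with the same proofs, if the bounds $K$ and $\bar s$ in the definition of $\Theta$ are multiplied by constants. Put $\mathsf d_M=\|\xi-\mathsf P_M\xi\|_{L^2}^2$. We show by induction over the rounds that

$$|J\setminus S|=o_p(s),\qquad\sup_t|\theta_t|\le K+o_p(1),\qquad\|\theta-\xi^J\|_{L^2}^2\le3K\mathsf d_M/\gamma_0+o_p(1).\tag{5.16}$$

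This is true at the start. Suppose that it holds before a round, and let $J^+$ be the set after that round.

The rounded functions with $o(s)$ coordinates outside $S$ form a small family. Hence (5.5) applies to $\theta$ and gives

$$N^{-1}\sum_w\big|\hat\gamma_w-\max\{g_{t_w}(\theta_w),\gamma_0\}\big|\to^p0.\tag{5.17}$$

For a step function $\psi$, put

$$\mathsf L(\psi)=\sum_qH_q\psi_{[q]}'(\tilde\theta_{[q]}-\theta_{[q]})=\frac12\sum_w\big\{F_w(\theta-\psi,\hat\gamma_w)-F_w(\theta+\psi,\hat\gamma_w)\big\}.$$

*False selections.* Let $\psi$ be bounded and supported on $O(s)$ indices outside $S\cup J$. By Lemma 2, $\mathsf L(\psi)$ differs uniformly by $o_p(\sqrt n)$ from

$$\mathsf L^\circ=2\sum_wZ_w(\sigma_{t_w}'\psi_w^\circ)'\,\hat G_{\hat\gamma_w}\big\{Z_w(u_w(\theta^\circ))+e_w\big\}.$$

Temporarily replace $\theta^\circ$, $\psi^\circ$ and $\hat\gamma$ by fixed values. Because $c_t=I_p$, the vectors $\sigma_{t_w}'\psi_w^\circ$ and $u_w(\theta^\circ)$ are orthogonal. Given $\mathcal F_{t_w}$, $Z_w(u_w(\theta^\circ))$ and $e_w$, the $w$th term is therefore centered normal with variance

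$$\mathsf v_w=-|\psi_w^\circ|^2\,\gamma^{-1}\partial_\gamma\Phi_\gamma(Z_w(u_w(\theta^\circ)),e_w)\big|_{\gamma=\hat\gamma_w}.$$

So $\exp(\mathsf L^\circ-\frac12\sum_w\mathsf v_w)$ has mean one. The possible $\theta^\circ$ and $\hat\gamma$ form small families, and (5.3) and (5.10) handle the sum over $\psi^\circ$. At the actual values, Lemma 3 and (5.17) give $\sum_w\mathsf v_w\le\sum_qH_q|\psi_{[q]}|^2+o_p(\sqrt n)$. Hence, uniformly in $\psi$,

$$\mathsf L(\psi)-\frac12\sum_qH_q|\psi_{[q]}|^2\le\kappa_0|\operatorname{supp}\psi|+o_p(\sqrt n).\tag{5.18}$$

Fix $\rho\in(0,1)$, and suppose that $b=\lceil\rho s\rceil$ indices outside $S\cup J$ have $T_j>\kappa$. On these indices take $\psi^j=(\kappa/T_j)^{1/2}\tilde\theta^j$. This $\psi$ is bounded, since $\sum_qH_q|\psi_{[q]}|^2=2\kappa b$ and $H_q\asymp\sqrt n$. The left side of (5.18) is then at least $\kappa b$, which has probability tending to zero. Thus $|J^+\setminus S|=o_p(s)$.

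*The update.* We can now apply (5.5) to $\theta\pm\psi$ for all bounded $\psi$ supported in $S\cup J^+$. This gives, uniformly,

$$\mathsf L(\psi)=\nu\sum_w\psi_w'(\xi_{t_w}-\theta_w)/\hat\gamma_w+o_p(\sqrt n).$$

Regard $\hat\gamma$ as a function of time, equal to $\gamma_0$ after the last window. Let $\tilde\xi$ be the orthogonal projection of $\xi$ onto the step functions in $L^2(dt/\hat\gamma_t)$. Then $\tilde\theta^{S\cup J^+}=\tilde\xi+o_p(1)$ uniformly in time. Also $|\tilde\xi_t|\le K$ and $\int|\xi-\tilde\xi|^2\hat\gamma^{-1}dt\le\mathsf d_M/\gamma_0$. This proves (5.16) for the next round.

*Missed variables.* In at least one of the $M$ rounds, $\|\xi^{J^+\setminus J}\|_{L^2}\le K/\sqrt M$. For that round let $A=S\setminus J^+$. Since $T_j\le\kappa$ on $A$, Pythagoras' theorem gives

$$\kappa|A|\ge\frac12\sqrt{\frac n2}\Big\{\int_0^1\frac{|\xi_t^A|^2}{\hat\gamma_t}dt-\frac{\mathsf d_M}{\gamma_0}\Big\}-o_p(\sqrt n).$$

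Let $x_t=(\eta_t^2+|\xi_t^A|^2)^{1/2}$. By (5.16) and (5.17), $\hat\gamma_t\le x_t+y_t$ for some $y_t\ge0$ with

$$\int_0^1y_tdt\le\gamma_0+K/\sqrt M+(3K\mathsf d_M/\gamma_0)^{1/2}+o_p(1).$$

Moreover, $|\xi_t^A|^2/(x_t+y_t)\ge x_t-\eta_t-y_t$. Therefore

$$\kappa|A|\ge\tfrac12\sqrt n\,\mathcal I(A)-\sqrt n\,(\gamma_0+r_M+o_p(1)),$$

where $r_M=K/\sqrt M+(3K\mathsf d_M/\gamma_0)^{1/2}+\mathsf d_M/\gamma_0$.

If $|S\setminus\check S|\ge\delta s$, then $|A|\ge\delta s$. On the event $\sqrt n\,\mathcal C(\delta)\ge(2+\epsilon)\kappa$, this implies $\epsilon\delta/(2K)\le\gamma_0+r_M+o_p(1)$, that is, $r_M\ge\gamma_0-o_p(1)$. By Assumption 3(iii), the probability of this vanishes in the double limit. Since $|\check S\setminus S|=o_p(s)$, the theorem follows. ∎

## 6 Point processes

We begin with three facts that are also used in Section 7. First, let $\mathrm{osc}_l$ be the oscillation of $V$ on block $l$. Assumptions 2 and 3(i), together with Doob's inequality and the exponential martingale inequality, give

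$$\sum_l\mathrm{osc}_l^2=O_p(1),\qquad\max_l\mathrm{osc}_l=o_p(n^{-1/20}).\tag{6.1}$$

Second, we use a theorem of Rio [13]. Take a standardized sum of $k$ independent, identically distributed variables with kurtosis at most $\beta$. Its quantile coupling with a standard normal variable has mean squared error at most $C\beta/k$.

The third fact is the following lemma.

**Lemma 6.** Let $(\zeta_l)$ have the measurability and independence properties in Assumption 4, and be independent of $\mathcal H$. Let $\bar V_l$ be $\mathcal H$-measurable with $|\bar V_l-V_{\tau_l}|\le\mathrm{osc}_l$. Suppose that

$$\sum_l\{\sqrt{2k}(\tilde V_l-\bar V_l)-\zeta_l\}^2=O_p(n^{1/5}).$$

Then Assumption 4 holds, and the bound in Assumption 5(iii) follows from

$$\log f\le\frac{n_0}2\Big(\log\frac k\pi-1\Big)+o_p(\sqrt n).\tag{6.2}$$

*Proof.* Write $\sqrt{2k}(\tilde V_l-V_{\tau_l})=\zeta_l+\alpha_l+r_l$, where $\alpha_l=\sqrt{2k}(\bar V_l-V_{\tau_l})$. By (6.1), $\sum\alpha_l^2=O_p(k)$, which gives Assumption 4. Further, $\sum\zeta_l^2=n_0+O_p(n^{3/10})$. Conditioning on $\mathcal H$ gives $\sum\zeta_l\alpha_l=O_p(\sqrt k)$, and Cauchy–Schwarz gives $\sum\zeta_lr_l=O_p(n^{2/5})$. Hence $k\sum_l(\tilde V_l-V_{\tau_l})^2=n_0/2+O_p(n^{2/5})$. ∎

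Now let $\Pi$ be a Cox process on $[0,1]$. Given $\mathcal H$, it is Poisson with intensity $n\lambda_t$, where $\lambda$ is adapted to the filtration generated by $\mathcal F_0$ and $B$. Put

$$V_t=\sqrt{2\lambda_t},\qquad\tilde V_l=\sqrt{2(\Pi_l+U_l)/k},$$

where $\Pi_l$ is the count in block $l$ and the $U_l$ are auxiliary independent uniform variables on $(0,1)$. The filtration is generated by $\mathcal F_0$, $B$, $\Pi$ and the $U_l$, with $U_l$ revealed at time $\tau_{l+1}$.

**Proposition 1.** Suppose that Assumptions 2 and 3 hold and that $\sup_t(V_t+V_t^{-1})=O_p(1)$. Then Assumptions 4 and 5(iii) hold.

*Proof.* Condition on $\mathcal H$ and restrict to an event on which $V$, $1/V$ and $\sum\mathrm{osc}_l^2$ are bounded. Let $\bar V_l^2$ be the mean of $V^2$ on block $l$. Then $\Pi_l$ is Poisson with mean $\Lambda_l=k\bar V_l^2/2\asymp k$. Put $x_l=\Pi_l/\Lambda_l-1$.

Since $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$, we have $\sqrt{2k}(\tilde V_l-\bar V_l)=\sqrt{\Lambda_l}\,x_l+O_{L^2}(k^{-1/2})$. Let $\zeta_l$ be the normal quantile transform of $\Pi_l+U_l$. Rio's theorem, applied to $\lfloor\Lambda_l\rfloor$ Poisson summands, verifies the hypothesis of Lemma 6.

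Let $\Upsilon$ be the event times. Under $\mathsf K$, they are uniform in each block given the counts, and Poisson with rate $n$ on the leftover interval $[n_0\Delta,1]$. That interval contributes $O_p(k)$ to $\log f$.

The event times $t$ in the blocks contribute $\sum\log(V_t^2/\bar V_l^2)\le\sum(V_t^2/\bar V_l^2-1)$. The last sum has mean and variance $O(k\sum\mathrm{osc}_l^2)$, so it is $O_p(k)$.

By Stirling's inequality and the bound $(1+x)\log(1+x)-x\ge x^2/2-x^3/6$, the log-density of $\tilde V_l$ is at most

$$\frac12\log\frac k\pi+\frac1{2\Pi_l}-\Lambda_l\Big(\frac{x_l^2}2-\frac{x_l^3}6\Big).$$

The last terms are independent, with mean $-1/2+O(1/k)$ and bounded variance. Also $\max_l k/\Pi_l=O_p(1)$. This proves (6.2). ∎

Theorems 1–4 therefore apply to Cox processes, with $\xi$ and $\eta$ computed from $\sqrt{2\lambda}$.

## 7 Diffusion type processes

We return to the stochastic regression model

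$$Y_t=\int_0^tb_udu+\int_0^te^{V_u}dW_u,\qquad\sup_t|b_te^{-V_t}|=O_p(1),$$

observed at the times $i/n$. Let $y^{(l)}\in\mathbb R^k$ and $U^{(l)}\in\mathbb R^k$ collect the increments of $\sqrt n\,Y$ and $\sqrt n\,W$ in block $l$. The initial estimator is

$$\tilde V_l=\log\big(|y^{(l)}|/\sqrt k\big).$$

We also write $\varepsilon_l=\log(|U^{(l)}|/\sqrt k)$.

### 7.1 General case

Here either $(B,W)$ is an $\mathbf F$-Wiener process, or $W$ is a coordinate of $B$. The second case allows $Y$ to be correlated with both its volatility and the covariates.

**Proposition 2.** Assumptions 2 and 3 imply Assumption 4.

*Proof.* Write $e^{-V_{\tau_l}}y^{(l)}=U^{(l)}+r^{(l)}$. Each coordinate of $r^{(l)}$ has the form

$$\sqrt n\int(e^{V_t-V_{\tau_l}}-1)dW_t+\sqrt n\int b_te^{-V_{\tau_l}}dt,$$

with integrals over one sampling interval. By (6.1), stopping and the Itô isometry give $\sum_l|r^{(l)}|^2=O_p(k)$. The exponential martingale inequality shows that the largest of all these coordinates is $o_p(1)$. Also $\min_l|U^{(l)}|\ge\sqrt k/2$ with probability tending to one. Hence

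$$k\sum_l(\tilde V_l-V_{\tau_l}-\varepsilon_l)^2=O_p(k).$$

Let $\chi_l$ be the sum of squared deviations of the coordinates of $U^{(l)}$ from their mean. It is chi-square with $k-1$ degrees of freedom, and it is independent of $\mathcal F_{\tau_l}\vee\sigma(B_{\tau_{l+1}}-B_{\tau_l})$. A Taylor expansion gives

$$\sqrt{2k}\,\varepsilon_l=\frac{\chi_l-(k-1)}{\sqrt{2(k-1)}}+O_{L^2}(k^{-1/2}).$$

Let $\zeta_l$ be the normal quantile transform of $\chi_l$. Rio's theorem gives

$$\sum_l(\sqrt{2k}\,\varepsilon_l-\zeta_l)^2=O_p(n^{1/5}).\tag{7.1}$$

Assumption 4 follows. ∎

### 7.2 Case without leverage

**Proposition 3.** Suppose that $(B,W)$ is an $\mathbf F$-Wiener process and that Assumptions 1–3, 5(i) and 5(ii) hold. Then the conclusions of Theorem 3 hold.

*Proof.* First let $b=0$, and condition on $\mathcal H$. Let $e^{2\bar V_l}$ be the mean of $e^{2V}$ on block $l$. Then $y_i^{(l)}=e^{\bar V_l}\sqrt{\alpha_{li}}\,U_i^{(l)}$, where $\sum_i(\alpha_{li}-1)=0$. With probability tending to one, $|\alpha_{li}-1|\le C\,\mathrm{osc}_l\le1/2$ for all $l$ and $i$. We have

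$$\tilde V_l=\bar V_l+\varepsilon_l+\tfrac12\log(1+\beta_l),\qquad\beta_l=\sum_i(\alpha_{li}-1)\frac{(U_i^{(l)})^2}{|U^{(l)}|^2}.$$

The $\beta_l$ are independent and centered, with variance $2\sum_i(\alpha_{li}-1)^2/\{k(k+2)\}\le C\,\mathrm{osc}_l^2/k$. Together with (7.1), this verifies the hypothesis of Lemma 6.

Let $\Upsilon$ consist of the directions $y^{(l)}/|y^{(l)}|$ and the fewer than $k$ leftover increments of $\sqrt n\,Y$. Under $\mathsf K$, the directions are uniform, and each leftover increment is symmetric with a Cauchy log-modulus. The leftover increments contribute at most $O_p(k\log n)$ to $\log f$.

In polar coordinates, block $l$ contributes

$$\log C_k-\frac k2(e^{2\varepsilon_l}-1-2\varepsilon_l)+\frac k2\log(1+\beta_l)-\frac12\sum_i\log\alpha_{li},$$

where $C_k=2(k/2)^{k/2}e^{-k/2}/\Gamma(k/2)=\sqrt{k/\pi}\,(1+O(1/k))$ and $\Gamma$ is Euler's gamma function.

The second terms are independent, with mean $-1/2+O(1/k)$ and bounded variance. The third terms sum to at most $\frac k2\sum_l\beta_l=O_p(\sqrt k)$. The fourth terms sum to $O(k\sum\mathrm{osc}_l^2)=O_p(k)$. This proves (6.2), so Theorem 3 applies.

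For general $b$, set $be^{-V}$ to zero wherever its absolute value exceeds a constant $C$. This changes the data with arbitrarily small probability. Now remove the drift by Girsanov's theorem. The new measure $\tilde P$ agrees with $P$ on $\mathcal H$, and $P[\cdot]\le e^{C^2/2}\tilde P[\cdot]^{1/2}$. Convergence in probability therefore carries over from $\tilde P$ to $P$. ∎

With leverage, Theorems 1, 2 and 4 remain valid by Proposition 2. We do not claim that their constant is optimal in that case.

## 8 Examples

**Example 1 (Correlated covariates and an unknown link).** Let

$$dX_t^j=\mu_j(X_t)dt+\varsigma_j(X_t^j)dZ_t^j,$$

where $Z$ is a linear transform of $B^1$ with correlations $\varrho^{|i-j|}$, $|\varrho|<1$. Suppose that $\mu_j$, $\varsigma_j$ and $1/\varsigma_j$ are bounded and Lipschitz, uniformly in $j$, and that $\log p\le n^{1/3}$. Let

$$V_t=f_n(X_t^S)+f_0(B_t^2),\qquad|\nabla f_n|\le C,\quad\|\nabla^2f_n\|\le C/\sqrt s.$$

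Here $f_n$ and $f_0$ are unknown $C^2$ functions, $B^2$ has fixed dimension, and $f_0$ has bounded first and second derivatives.

Then $\xi=\nabla f_n(X^S)$ and $\eta=|\nabla f_0(B^2)|$. Assumption 2 holds with $\bar c^{ij}=C|\varrho|^{|i-j|}$. Assumption 3 follows from

$$|a_t|\le C\sqrt s,\qquad\max_j\sup_{|t-u|\le h}|X_t^j-X_u^j|=O_p(n^{-1/30}),\qquad E|\xi_t-\xi_u|^2\le C|t-u|.$$

For $p=n^2$, the critical regime has $s\asymp\sqrt n/\log n$ active covariates.

**Example 2 (A random threshold).** Let $X$ be a standard Wiener process, $S=\{j\}$ with $j$ uniform and independent of $X$, and $V=\sin X^j$, without leverage. If $\log p/\sqrt n\to R\in(0,\infty)$, then the best probability of finding $j$ tends to

$$P\Big[\int_0^1|\cos X_t^1|dt>\sqrt2R\Big]$$

at every continuity point $R$ of this function.

**Example 3 (The design of [15], Section 8.2).** Take independent covariates $dX^j=-0.2X^jdt+0.5\,dB^j$ started at zero. Let $V=\theta'X$ with nonzero coefficients $1,1,-1,-1,0.5$ in uniformly random positions. We omit the cap on the volatility and let $p$ grow.

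The observable transform $2X_t+0.4\int_0^tX_{\lfloor nu\rfloor/n}du$ has $c_t=I_p$ and satisfies Assumption 3. For it, $\xi=\theta/2$ and $\eta=0$. The minimum in (1.1) is attained at $A=S$, and $\mathcal C^2=17/800$. As $p\to\infty$, the sample size needed for exact selection is therefore $(800/17+o(1))(\log p)^2$, whether or not the log-linear form is known.
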